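# Optimal Rates for User-level Private Reinforcement Learning with Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In Reinforcement Learning with Human Feedback (RLHF), each labeler answers many comparisons, and all of these answers need protection at once. Zhang et al. (2025) studied this problem under user-level label differential privacy (DP). They left a factor of the dimension $d$ between their upper and lower bounds for reward estimation. We close the gap and improve both bounds. For $n$ users with $m$ labels each, feature bound $L$, coverage $\kappa$ and minimum sigmoid slope $\gamma$, we obtain the rate

$$\sqrt{\frac{d}{\kappa\gamma nm}}+\frac{d}{\sqrt{\kappa\gamma m}\,n\varepsilon}+\frac{L\sqrt d}{\kappa\gamma\, mn\varepsilon}.$$

An algorithm based on convex programming attains it up to logarithms with $\widetilde O(1/\varepsilon)$ users. With more users, a second algorithm attains it with no logarithmic factor and under pure DP. A lower bound shows that each of the three terms is needed.

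## 1 Introduction

A reward model is trained on human comparisons between responses. The prompts and responses are often public, while the choices reveal the labeler's opinions. User-level label DP protects the whole list of choices made by any one person.

For the linear Bradley–Terry–Luce (BTL) model with parameter norm at most $B$, the main theorem of Zhang et al. (2025) bounds the expected Euclidean error of their algorithm AUP-RLHF by

$$\widetilde O\left(\frac{L}{\kappa\gamma}\Big[\frac1{\sqrt{nm}}+\frac{\sqrt d}{\sqrt m\,n\varepsilon}\Big]\right).\tag{1}$$

Their lower bound is

$$\Omega\left(\frac d{\sqrt{nm}}+\frac{\sqrt d}{\sqrt m\,n\varepsilon}\right).\tag{2}$$

Even in the best-conditioned case, $L,B\asymp1$ and $\kappa\asymp1/d$, the privacy terms differ by a factor $d$. Moreover, (2) says nothing about $\kappa$, or about $1/\gamma$, which is exponential in $LB$.

Put $\lambda=\kappa\gamma$ and

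$$\mathcal R=\sqrt{\frac{d}{\lambda nm}}+\frac{d}{\sqrt{\lambda m}\,n\varepsilon}+\frac{L\sqrt d}{\lambda mn\varepsilon}.\tag{3}$$

We prove three results.

1. **A smaller error under the same assumptions.** We achieve error $\widetilde O(\mathcal R)$ (Theorem 3). The first two terms of (3) improve those of (1) by the factor $L/\sqrt{\kappa\gamma d}\ge\cosh(LB)$. The third is the privacy term of (1) divided by $\sqrt m$.

2. **Pure DP without logarithms.** Once $n\varepsilon$ exceeds $d(1+L^2/(\lambda m))$ by a polylogarithmic factor, we achieve error $O(\mathcal R)$ with $\delta=0$ (Theorem 4).

3. **A matching lower bound.** We match the first two terms of (3) up to absolute constants, and the third up to $\sqrt{1+LB}$ (Theorem 1). In the best-conditioned case the privacy cost is $d^{3/2}/(\sqrt m\,n\varepsilon)$, which is $d$ times the term in (2).

## 2 Related Work

**User-level private learning.** Levy et al. (2021) showed that the privacy cost can decrease as $m^{-1/2}$. Asi and Liu (2024) obtained optimal rates for Lipschitz convex losses, and (1) is derived from their result. Agarwal et al. (2025) and Lowy (2026b) treat heavy tails, where rare records also produce a third term. Lowy (2026a) gives optimal item-level rates under pure DP, with $d$ in place of the $\sqrt d$ of approximate DP.

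These optimization bounds depend on moments of $\sup_\theta\|\nabla\ell(\theta)\|$. For the logistic loss, those moments do not shrink with $\gamma$. The accompanying lower bounds protect entire records, so they do not apply to label DP.

**Privacy in RLHF.** For $m=1$, Chowdhury et al. (2024) place the cost of central label DP between $\sqrt d/(n\varepsilon)$ and $\mathrm{poly}(d)/(n\varepsilon)$. Our results determine the power of $d$ there too. Cho and Sun (2026) study policy suboptimality when one whole record is protected. Ghazi et al. (2024) give dimension-free label DP bounds for empirical risk minimization, with a slower decay in $n\varepsilon$.

**Techniques.** We build on the following ideas.

- The link between exponential loss and log-odds is due to Friedman et al. (2000). Vuffray et al. (2016) use this loss and its unit-variance gradient to learn Ising models.
- Algorithm 1 uses Lipschitz extensions (Bassily et al., 2014; Lowy, 2026a), localization (Feldman et al., 2020), and a weighted form of FriendlyCore (Tsfadia et al., 2022).
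- Algorithm 2 starts with a variant of private hypothesis selection (Bun et al., 2019). Its norm-shaped noise on nested subspaces follows Hardt and Talwar (2010).
- The lower bound adapts fingerprinting (Bun et al., 2014) in the score-attack form of Cai et al. (2023), with rare informative records as in Barber and Duchi (2014).

## 3 Preliminaries

### 3.1 RLHF

A record consists of a prompt $s$, two responses $a^0,a^1$, and a label $y\in\{0,1\}$. For a known feature map $\phi$, let $x=\phi(s,a^1)-\phi(s,a^0)\in\mathbb R^d$. In the BTL model,

$$\mathbb P(y=1\mid x)=\sigma(x^\top\theta^*),\qquad \sigma(t)=1/(1+e^{-t}).$$

User $i$ holds $(x_{ij},y_{ij})_{j\le m}$, and all $N=nm$ records are i.i.d. The assumptions are those of Zhang et al. (2025), with $B,L,\kappa$ known.

**Assumption 1 (Boundedness).** $\theta^*\in\Theta=\{\theta:\langle\mathbf 1,\theta\rangle=0,\ \|\theta\|\le B\}$, and $\|\phi\|\le L$.

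**Assumption 2 (Coverage).** $\Sigma=\mathbb E\,xx^\top\succeq\kappa I$.

Thus $\|x\|\le2L$, and every law on this ball can occur. The minimum slope is $\gamma=\sigma'(2LB)=1/(4\cosh^2LB)$. We write

$$q=L/\sqrt{\lambda m},\qquad \Lambda=\log(3Nd),\qquad \|v\|_A^2=v^\top Av.$$

The symbols $C,c,\lesssim$ refer to absolute constants. Since $\kappa d\le4L^2$,

$$\sqrt\gamma\le e^{-LB},\qquad LB\sqrt\gamma\le\tfrac12,\qquad B\sqrt\lambda\le1.\tag{4}$$

In particular, an event of probability $O(1/N)$ adds only $O(1/\sqrt{\lambda N})$ to the expected error of an estimator in $\Theta$. We also use $|(\log\sigma')'|\le1$.

### 3.2 Differential Privacy

**Definition 1 (User-level label DP).** Two datasets are neighbors if their features agree and their labels differ for at most one user. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-user-level label DP if

$$\mathbb P(\mathcal M(D)\in O)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in O)+\delta$$

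for all neighbors $D,D'$ and all events $O$.

Below, DP always has this meaning, and pure DP means $\delta=0$. We assume $0<\varepsilon\le1$. Running our algorithms with $\varepsilon=1$ extends the upper bounds to the range $\varepsilon\le10$ used for (1).

Let $\mathfrak M$ be the minimax value of $\mathbb E\|\hat\theta-\theta^*\|$ over $(\varepsilon,\delta)$-DP estimators and instances satisfying both assumptions.

## 4 Sub-optimality of the Known Bounds

### 4.1 The Exponential Loss

The bound (1) divides a gradient size of order $L$ by a curvature $\kappa\gamma$. For the logistic loss, however, the gradient has small variance wherever the curvature is small. This is hard to exploit privately, because that variance depends on $\theta^*$. We avoid the difficulty by using

$$\ell(\theta;x,y)=2\exp\big(-(2y-1)x^\top\theta/2\big).$$

**Lemma 1.** On $\Theta$ we have $\nabla^2\ell\succeq\frac{\sqrt\gamma}2xx^\top$. Also $\nabla\ell(\theta^*)=-\xi x$, where

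$$\mathbb E[\xi\mid x]=0,\qquad \mathbb E[\xi^2\mid x]=1,\qquad|\xi|\le\gamma^{-1/2}.$$

*Proof.* Let $t=x^\top\theta^*$. Then $\xi=e^{-t/2}$ with probability $\sigma(t)$, and $\xi=-e^{t/2}$ otherwise. The two identities follow from $\sigma(t)=e^t\sigma(-t)$. The two inequalities follow from $|x^\top\theta|\le2LB$ and (4). ∎

The gradient at $\theta^*$ therefore has covariance exactly $\Sigma$, which can be estimated from the public features at no privacy cost.

### 4.2 A Sharper Lower Bound

**Theorem 1.** Let $d\ge3$, $\ 0\le\delta\le\min\{\varepsilon/n,\varepsilon^2/d\}$, and $\kappa d\le L^2/(1+LB)$. Then

$$\mathfrak M\gtrsim\min\left\{B,\ \frac1L,\ \sqrt{\frac d{\lambda N}}+\frac d{\sqrt{\lambda m}\,n\varepsilon}+\frac{L\sqrt d}{\sqrt{1+LB}\;\lambda N\varepsilon}\right\}.\tag{5}$$

If $LB=O(1)$, this holds for every feasible coverage $\kappa\le4L^2/d$.

**Remark 1.** For $L,B\asymp1$ and $\kappa\asymp1/d$, the bound is of order

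$$\min\Big\{1,\ \frac d{\sqrt{nm}}+\frac{d^{3/2}}{\sqrt m\,n\varepsilon}\Big\}.$$

The factor $d$ between (1) and (2) was therefore missing from the lower bound.

## 5 Main Method

Our first algorithm limits the influence of each user by making that user's loss Lipschitz. Define

$$\Sigma_i=\frac1m\sum_jx_{ij}x_{ij}^\top,\qquad\hat\Sigma=\frac1n\sum_i\Sigma_i,\qquad f_i(\theta)=\frac1m\sum_j\ell(\theta;x_{ij},y_{ij}),$$

$$f_i^\tau(\theta)=\min_{\theta'\in\Theta}\big\{f_i(\theta')+\tau\|\theta-\theta'\|_{\hat\Sigma}\big\},\qquad F=\frac1n\sum_if_i^\tau.$$

Each $f_i^\tau$ is convex and $\tau$-Lipschitz in $\|\cdot\|_{\hat\Sigma}$. Below, $C_1,\dots,C_5$ and $\Gamma$ are large absolute constants, and $G,G_t$ are independent standard Gaussian vectors.

**Algorithm 1 (Private exponential-loss estimator).** Set

$$d'=d+\Lambda,\quad h=\gamma q^2\Lambda,\quad\mu=\sqrt\gamma/2,\quad T=\lceil\log_2(2N)\rceil,$$

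$$s=\frac{4\sqrt{T\log(2/\delta)}}{\varepsilon},\quad M=3s\sqrt{d'},\quad\tau=\frac{C_2(\sqrt{d'}+q\Lambda)}{\sqrt m}.$$

Use the first case that applies, and project its output onto $\Theta$.

**(a)** If $n<\gamma^2q^2d$, or $n<C_3^2hM$, or $\hat\Sigma$ is singular, output $0$.

**(b)** If $n\ge C_3M$, put $\theta_0=0$ and $\alpha_t=2^{t-T}\mu/16$. For $t=1,\dots,T$ compute

$$\bar\theta_t=\arg\min_{\theta\in\Theta}\Big\{F(\theta)+\frac{\alpha_t}2\|\theta-\theta_{t-1}\|_{\hat\Sigma}^2\Big\},\qquad\theta_t=\bar\theta_t+\frac{2\tau s}{n\alpha_t}\hat\Sigma^{-1/2}G_t.$$

Output $\theta_T$.

**(c)** Otherwise let $\vartheta_i\in\arg\min_\Theta f_i$ and $r=12\tau/\sqrt\lambda$. Let $c_i$ be the fraction of users $i'$ with $\|\vartheta_{i'}-\vartheta_i\|\le2r$. Put $w_i=(4c_i-3)_+$ and $W=\sum_iw_i$. If $W=0$ or $W+\mathrm{Lap}(10/\varepsilon)<3n/4$, output $0$. Otherwise output

$$\frac1W\sum_iw_i\vartheta_i+\frac{48rs}{n}G.$$

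Each step of (b) is one convex program in $\theta$ and the $n$ inner variables. Exact minimization is not essential: an error of $\tau/(n\alpha_t)$ only doubles the sensitivity.

To remove the logarithms, the second algorithm clips at a constant multiple of the typical score size. It then cancels the clipping bias using the current fitted model, which is possible because the features are public. To obtain pure DP, it clips one direction at a time and spends extra privacy budget on small subspaces. We state it for $2n$ users, since halving $n$ changes only constants.

**Algorithm 2 (Multiscale estimator with bias correction).**

**Step 1: pilot.** Divide the first $n$ users into $K=\lfloor n/n_0\rfloor$ groups of size $n_0=\lceil C_4(1+q^2\Lambda)\rceil$. Let $\mathcal L_g$ be the likelihood of group $g$, and let $\mathcal N\subset\Theta$ be a smallest $1/(2LN)$-net. Sample $\theta_0\in\mathcal N$ with probability proportional to $e^{-\varepsilon Q(\theta_0)/2}$, where

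$$Q(\theta)=\max_{\theta'\in\mathcal N}\#\{g:\mathcal L_g(\theta')>30\,\mathcal L_g(\theta)\}.$$

**Step 2: public geometry.** From now on $i$ ranges over the other $n$ users. Put $R=\sqrt d+q$, $\ \varrho=R/\sqrt d$, and

$$w_{ij}=\sigma'(x_{ij}^\top\theta_0),\quad H=\frac1n\sum_{i,j}w_{ij}x_{ij}x_{ij}^\top,\quad z_{ij}=H^{-1/2}x_{ij},\quad A_i=\sum_jw_{ij}z_{ij}z_{ij}^\top.$$

Return $\theta_0$ unless

$$H\succeq\tfrac12\lambda mI,\qquad\max_i\operatorname{tr}A_i\le C_5R^2\Lambda,\qquad\frac1n\sum_i(\operatorname{tr}A_i)^3\le C_5dR^4.\tag{6}$$

Define the norm

$$\|v\|_\diamond=\|v\|+\Big(\frac1{n\varrho^4}\sum_i\Big[\|v\|_{A_i}^6+\sum_jw_{ij}\langle v,z_{ij}\rangle^6\Big]\Big)^{1/6}+\frac{\max_{i,j}\big(\|v\|_{A_i}+|\langle v,z_{ij}\rangle|\big)}{\varrho\Lambda}.$$

Take the subspaces $E_0,\dots,E_J$ that Lemmas 3 and 4 provide for this norm. Put

$$V_k=\{v\in E_k:\|v\|_\diamond\le1\},\qquad|u|_k=\sup_{v\in V_k}\langle v,u\rangle.$$

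Let $\mathcal E$ be the set of $\theta\in\Theta$ satisfying

$$\max_{i,j}|x_{ij}^\top(\theta-\theta_0)|\le1,\qquad\max_i\sum_jw_{ij}\big(x_{ij}^\top(\theta-\theta_0)\big)^2\le1.$$

**Step 3: scores.** Let $u_i=\sum_jz_{ij}(y_{ij}-\sigma(x_{ij}^\top\theta_0))$ and $\bar u=\frac1n\sum_iu_i$. Let $\psi_k$ clip a real number to $[-b_k,b_k]$, where $b_k=\Gamma\varrho2^{k/3}$, and put $\chi_k(t)=t-\psi_k(t)$. With $\mathbb E_\theta$ denoting expectation over labels drawn from parameter $\theta$ at the given features, define the public functions

$$\mathsf m(\theta)=\mathbb E_\theta\bar u,\qquad\Phi_k(v,\theta)=\frac1n\sum_i\mathbb E_\theta\,\chi_k(\langle v,u_i\rangle).$$

**Step 4: refinement.** For $t=1,\dots,T=\lceil\log_2(2N)\rceil$ do the following, and then return $\theta_T$.

- For each $k$, put $\varepsilon_{t,k}=\varepsilon2^{t-T-1}2^{-k/12}/18$ and $\beta_{t,k}=n\varepsilon_{t,k}/(4b_k)$. Sample $\omega_k\in E_k$ with density proportional to $e^{-\beta_{t,k}S_k(\omega)}$, where
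$$S_k(\omega)=\sup_{v\in V_k}\Big|\frac1n\sum_i\psi_k(\langle v,u_i\rangle)+\Phi_k(v,\theta_{t-1})-\langle v,\omega\rangle\Big|.$$
- Let $\hat u$ minimize $\sum_k2^{k/2}|u-\omega_k|_k$ over $u\in\mathbb R^d$.
- Let $\theta_t$ minimize $\|\mathsf m(\theta)-\hat u\|$ over $\theta\in\mathcal E$.

**Theorem 2 (Privacy).** For $0<\delta<1$ and $n\ge C\log(2N/\delta)/\varepsilon$, Algorithm 1 is $(\varepsilon,\delta)$-DP. Algorithm 2 is $(\varepsilon,0)$-DP.

**Theorem 3.** Under Assumptions 1 and 2, if $0<\delta<1$ and $n\ge C\log(2N/\delta)/\varepsilon$, then Algorithm 1 satisfies

$$\mathbb E\|\hat\theta-\theta^*\|\lesssim\sqrt{\frac d{\lambda N}}+\frac{\sqrt{\Lambda\log(2/\delta)}}{n\varepsilon}\left(\frac{d+\Lambda}{\sqrt{\lambda m}}+\frac{\Lambda L\sqrt{d+\Lambda}}{\lambda m}\right)=\widetilde O(\mathcal R).$$

**Theorem 4.** Under Assumptions 1 and 2, if

$$n\ge\frac{Cd\Lambda^4}\varepsilon\Big(1+\frac{L^2}{\lambda m}\Big),\tag{7}$$

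then Algorithm 2 satisfies $\mathbb E\|\hat\theta-\theta^*\|\lesssim\mathcal R$.

When $m\ge L^2/(\lambda d)$, the third term of (3) is at most the second. Combining the theorems gives the following.

**Corollary 1.** Assume the hypotheses of Theorem 1 and $\mathcal R\le\min\{B,1/L\}$. Suppose that $LB=O(1)$ or $m\ge L^2/(\lambda d)$. Then $\mathfrak M=\widetilde\Theta(\mathcal R)$ under the conditions of Theorem 3. Under (7), $\mathfrak M\asymp\mathcal R$ for every $0\le\delta\le\min\{\varepsilon/n,\varepsilon^2/d\}$.

**Remark 2.** For $m\ge L^2/\lambda$, condition (7) is necessary for pure DP up to logarithms. Indeed, for $d\ge2$ the set $\Theta$ contains $4^{d-1}$ points at mutual distance at least $B/4$. If the risk is below $B/16$ at each, Markov's inequality and group privacy give $4^{d-1}e^{-n\varepsilon}/2\le1$. Hence $n\ge d/(3\varepsilon)$.

**Remark 3.** In a Plackett–Luce ranking of $K$ responses, the order of two fixed responses follows the BTL model. Keeping one pair that satisfies Assumption 2 extends Theorems 3 and 4 to rankings, without the factor $K^2$ in Zhang et al. (2025).

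## 6 Conclusion

Under the conditions of Corollary 1, the cost of user-level label privacy in linear reward estimation is given by (3). Once each user supplies $L^2/(\kappa\gamma d)$ labels, coverage and curvature enter only through $(\kappa\gamma)^{-1/2}$. With enough users, pure and approximate DP have the same rate up to a constant.

## 7 Limitations

Logarithmic gaps remain when (7) fails, and we have no polynomial-time implementation of Algorithm 2. For large $LB$, the lower bound restricts $\kappa$, is capped at $1/L$, and loses $\sqrt{1+LB}$ in its third term. Both algorithms rely on public features, as Definition 1 permits, whereas the mechanism of Asi and Liu (2024) also protects features. We report no experiments.

## Appendix A Other Details

Besides the scalar inequalities of Hoeffding, Bernstein and Rosenthal, we use five published results.

**Fact 1 (Tropp, 2012).** Let $0\preceq X_l\preceq bI_d$ be independent with $\sum_l\mathbb EX_l=I$. With probability at least $1-2de^{-t}$, we have $\sum_lX_l\preceq C(1+bt)I$. If $bt\le c$, then with the same probability $\frac12I\preceq\sum_lX_l\preceq2I$.

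**Fact 2 (Bousquet, 2002).** Let $X_l\in\mathbb R^d$ be i.i.d. and centered, with $\|X_l\|\le b$ and $\sum_l\operatorname{Cov}X_l=I$. Then $\|\sum_lX_l\|\lesssim\sqrt{d+t}+bt$ with probability at least $1-e^{-t}$.

**Fact 3 (Bun and Steinke, 2016).** Up to $T$ adaptive Gaussian releases, each with standard deviation $4\sqrt{T\log(2/\delta)}/\varepsilon$ times its Euclidean sensitivity, are together $(\varepsilon/2,\delta/2)$-DP.

**Fact 4 (McSherry and Talwar, 2007).** If a score $S$ has sensitivity $b$, then sampling with density proportional to $e^{-\varepsilon S/(2b)}$ is $(\varepsilon,0)$-DP.

**Fact 5 (Low-$M^*$ estimate; Pajor and Tomczak-Jaegermann, 1986).** Let $\|\cdot\|_\diamond$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_\diamond^*$. For every integer $0\le p\le d$ there is a subspace $U$ of dimension at most $p$ such that

$$\|u\|\lesssim\frac{\mathbb E\|G\|_\diamond}{\sqrt{p+1}}\,\|u\|_\diamond^*\qquad\text{for all }u\perp U.$$

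## Appendix B Omitted Proofs

### B.1 Proof of Theorem 1

**The instance.** Put $k=d-2$ and $a=L/\sqrt{1+LB}$. Choose an orthonormal basis $e_0,\dots,e_{d-1}$ with $e_{d-1}=\mathbf 1/\sqrt d$. Let $x'=ae_l$ with probability $\kappa/a^2$ for each $1\le l\le d-1$, and let $x'=0$ otherwise. With an independent fair sign, set

$$x=\pm\sqrt{4L^2-a^2}\,e_0+x'.$$

Then $\|x\|\le2L$ and $\Sigma\succeq\kappa I$. Let $\zeta\in\mathbb R^k$ consist of coordinates $1,\dots,k$ of $x$.

Fix $r\le\min\{B,1/L\}$ and put $b=r/\sqrt k$. Take

$$\theta^*=(B-r)e_0+\sum_{l=1}^k\vartheta_le_l\in\Theta,$$

where the $\vartheta_l$ are independent with density $b^{-1}\cos^2(\pi t/(2b))$ on $[-b,b]$. Their joint density $p_0$ satisfies $\mathbb E\|\nabla\log p_0\|^2=\pi^2k^2/r^2$. Moreover,

$$|x^\top\theta^*|\ge\Big(2L-\frac{a^2}{2L}\Big)B-2Lr-ab\ge2LB-4,$$

so $\sigma'(x^\top\theta^*)\le e^4\gamma$. The residual $\eta=y-\sigma(x^\top\theta^*)$ thus has conditional first and second absolute moments $O(\gamma)$.

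**The score identity.** Given a DP estimator, clip its coordinates $1,\dots,k$ to $[-b,b]$ to obtain $\hat\vartheta$. The error $\Delta=\hat\vartheta-\vartheta$ satisfies $\|\Delta\|\le\min\{2r,\|\hat\theta-\theta^*\|\}$.

The score of user $i$ is $S_i=\sum_j\zeta_{ij}\eta_{ij}$. Put $Z_i=\langle\Delta,S_i\rangle$. Since $p_0$ vanishes on the boundary, integration by parts gives

$$k=\sum_i\mathbb EZ_i+\mathbb E\langle\Delta,\nabla\log p_0\rangle\le\sum_i\mathbb EZ_i+\frac{\pi k}r\sqrt{2r\,\mathbb E\|\Delta\|}.\tag{8}$$

Let $m_i$ count the records of user $i$ with $\zeta_{ij}\ne0$, and put $\nu=\gamma\,\mathbb Em_i=\lambda mk/a^2$. Given $\vartheta$, the $S_i$ are independent and centered, with $\mathbb E\|S_i\|^2\lesssim a^2\nu$. Hence

$$\sum_i\mathbb EZ_i\lesssim ra\sqrt{n\nu}=r\sqrt{\lambda Nk}.\tag{9}$$

**Using privacy.** Resample the labels of user $i$, keeping all features. Let $\Delta'$ be the error on this neighboring dataset, and put $Z_i'=\langle\Delta',S_i\rangle$ with the original $S_i$.

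Given $\vartheta$, the features and $\Delta'$, the variable $Z_i'$ is a combination of at most $m_i$ independent residuals with coefficients bounded by $2ab$. The triangle inequality and the variance bound give

$$\mathbb EZ_i'=0,\qquad\mathbb E|Z_i'|\lesssim ab\min\{\nu,\sqrt\nu\}.$$

Both $|Z_i|$ and $|Z_i'|$ are at most $2b\|S_i\|_1$. Let $V$ be the $L^2$ norm of this bound. From $\|S_i\|_1\le\sqrt k\|S_i\|$ and $\|S_i\|_1\le a\sum_{j:\zeta_{ij}\ne0}|\eta_{ij}|$ we get

$$V\lesssim ab\min\{\sqrt{k\nu},\sqrt{\nu+\nu^2}\}.$$

For $t>0$, privacy and Chebyshev's inequality imply

$$\mathbb P(Z_i>t)\le e^\varepsilon\mathbb P(Z_i'>t)+\min\{\delta,V^2/t^2\},$$

$$\mathbb P(Z_i<-t)\ge e^{-\varepsilon}\mathbb P(Z_i'<-t)-\min\{\delta,V^2/t^2\}.$$

Integrating gives $\mathbb EZ_i\le2\varepsilon\,\mathbb E|Z_i'|+4V\sqrt\delta$. If $\nu\ge1$, use $\sqrt{\delta k\nu}\le\varepsilon\sqrt\nu$. If $\nu<1$, use $\sqrt{\delta\nu}\le\varepsilon\nu+\delta/\varepsilon\le\varepsilon\nu+1/n$. In both cases,

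$$\sum_i\mathbb EZ_i\lesssim rn\varepsilon\min\Big\{\sqrt{\lambda m},\ \frac{\lambda m\sqrt k}a\Big\}+Lr.\tag{10}$$

Let $r_*$ be the largest of the three summands in (5), and take $r=c\min\{B,1/L,r_*\}$. For small $c$, either (9) or (10) gives $\sum_i\mathbb EZ_i\le k/2$. Then (8) gives $\mathbb E\|\Delta\|\ge r/(8\pi^2)$, which proves (5).

Finally, suppose $LB=O(1)$ and $\kappa d>L^2/(1+LB)$. Take $a=\sqrt{\kappa d}\asymp L$ and let $x$ be uniform on $\{ae_0,\dots,ae_{d-1}\}$. Now $\sigma'\le1/4\lesssim\gamma$, and the same argument applies. ∎

### B.2 Proof of Theorem 2

**Algorithm 1.** The choice of case depends only on public quantities. In case (b), changing one user adds a $2\tau/n$-Lipschitz function to an $\alpha_t$-strongly convex objective. The minimizer moves by at most $2\tau/(n\alpha_t)$ in $\|\cdot\|_{\hat\Sigma}$, so Fact 3 applies.

In case (c), each unchanged user's weight moves by at most $4/n$. Thus $|W-W'|\le5$, and the Laplace test is $\varepsilon/2$-DP. If $W,W'<n/2$, both runs output $0$ except with probability $e^{-n\varepsilon/40}\le\delta$.

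Otherwise $\max\{W,W'\}\ge n/2$, and both are positive. A point of positive weight in either run is within $2r$ of more than $3n/4-1$ of the $n-1$ unchanged points. Any two such points share a neighbor, so they are within $4r$ of each other.

The two weighted point measures differ by total mass at most $6$. After normalization, their total variation distance is at most $12/n$. Their means therefore differ by at most $48r/n$. Fact 3 and composition finish this case.

**Algorithm 2.** The score $Q$ has sensitivity $1$, and the first half's labels are used only through $\theta_0$. Given $\theta_0$ and the earlier releases, $S_k$ has sensitivity $2b_k/n$ in the labels of the second half. All other operations are post-processing. Since $\sum_{t,k}\varepsilon_{t,k}\le\varepsilon$, Fact 4 and composition give pure DP. ∎

### B.3 Proof of Theorem 3

It suffices to prove

$$\mathbb E\|\hat\theta-\theta^*\|\lesssim\sqrt{\frac d{\lambda N}}+\frac{\tau M}{n\sqrt\lambda}.\tag{11}$$

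**Case (a).** By (4), the error of the output $0$ is at most $1/(L\gamma)$. If $n<\gamma^2q^2d$, this is at most the first term of (11). If $n<C_3^2hM$, it is at most $C_3^2q\Lambda M/(n\sqrt{\lambda m})$, which is bounded by a constant times the second term. From now on assume that neither inequality holds.

**A good event.** Put $g_i=\nabla f_i(\theta^*)$, $\ \bar g=\frac1n\sum_ig_i$, and $\|\cdot\|_*=\|\cdot\|_{\hat\Sigma^{-1}}$. Apply Facts 1 and 2 after whitening by $\Sigma$, using Lemma 1 and $\|\Sigma^{-1/2}x\|\le2L/\sqrt\kappa$. With probability $1-O(1/N)$, for all $i$,

$$\tfrac12\Sigma\preceq\hat\Sigma\preceq2\Sigma,\qquad\Sigma_i\preceq\beta\hat\Sigma\quad\text{with }\beta=C_1(1+h),$$

$$\|g_i\|_*\le\frac{C_1(\sqrt{d'}+q\Lambda)}{\sqrt m},\qquad\|\bar g\|_*\le\frac{C_1(\sqrt{d'/n}+q\Lambda/n)}{\sqrt m}.$$

We include in this event that all the Gaussian vectors have norm at most $3\sqrt{d'}$. By (4), its complement contributes only to the first term of (11).

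We have $h\le n$ and

$$h\sqrt{d'/n}=q\Lambda\sqrt{(\gamma^2q^2d+\gamma h)/n}\le\sqrt2\,q\Lambda.$$

So $(1+h)(\sqrt{d'/n}+q\Lambda/n)\le4(\sqrt{d'}+q\Lambda)$. Choosing $C_2=40C_1^2$ gives

$$\|g_i\|_*\le\tau/2,\qquad\|\bar g\|_*\le\tau/(10\beta).\tag{12}$$

**Case (b).** We first show that $F$ grows away from $\theta^*$. Let $\rho=\tau/(2\mu\beta)$. Fix $\theta\in\Theta$, and put $\Delta=\theta-\theta^*$ and $p=\min\{1,\rho/\|\Delta\|_{\hat\Sigma}\}$. Whenever $\theta^*+u\in\Theta$, Lemma 1 and $\|u-p\Delta\|_{\Sigma_i}^2\ge0$ give

$$f_i(\theta^*+u)\ge f_i(\theta^*)+\langle g_i+\mu p\Sigma_i\Delta,u\rangle-\tfrac12\mu p^2\|\Delta\|_{\Sigma_i}^2.$$

The right side is affine in $u$. Its slope has dual norm at most $\tau/2+\mu\beta\rho=\tau$, so it also lies below $f_i^\tau$. Evaluate at $u=\Delta$, use $f_i^\tau(\theta^*)\le f_i(\theta^*)$, and average over $i$:

$$F(\theta)-F(\theta^*)\ge\|\Delta\|_{\hat\Sigma}\Big(\frac\mu2\min\{\|\Delta\|_{\hat\Sigma},\rho\}-\|\bar g\|_*\Big).\tag{13}$$

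Write $e_t=\|\theta_t-\theta^*\|_{\hat\Sigma}$ and $\bar e_t=\|\bar\theta_t-\theta^*\|_{\hat\Sigma}$. Optimality of $\bar\theta_t$ gives

$$F(\bar\theta_t)-F(\theta^*)\le\frac{\alpha_t}2\big(e_{t-1}^2-\|\bar\theta_t-\theta_{t-1}\|_{\hat\Sigma}^2\big)\le\alpha_te_{t-1}\bar e_t.$$

Together with (13), this yields

$$\frac\mu2\min\{\bar e_t,\rho\}\le\|\bar g\|_*+\alpha_te_{t-1}.\tag{14}$$

Put $\nu=2\tau M/n$ and $r_t=2\nu/\alpha_t$. The noise in step $t$ has $\hat\Sigma$-norm at most $r_t/2$. Since $n\ge C_3M\max\{1,h\}$, we have $\nu\le\tau/(40\beta)$ once $C_3\ge160C_1$.

We claim that $e_t\le r_t+4\|\bar g\|_*/\mu$. For $t=0$, the bounds $\nu\ge1/N$ and (4) give $r_0\ge64/\mu\ge2LB\ge e_0$. Suppose the claim holds at $t-1$. By (12), the right side of (14) is at most

$$\tfrac54\|\bar g\|_*+4\nu<\frac\tau{4\beta}=\frac{\mu\rho}2.$$

The minimum in (14) is therefore $\bar e_t$. Since $\alpha_t\le\mu/16$,

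$$e_t\le\frac{2\|\bar g\|_*}\mu+\frac{e_{t-1}}8+\frac{r_t}2\le r_t+\frac{4\|\bar g\|_*}\mu.$$

This proves the claim, and so

$$\|\theta_T-\theta^*\|\le\sqrt{2/\kappa}\,e_T\lesssim\frac{\nu+\|\bar g\|_{\Sigma^{-1}}}{\sqrt\lambda}.$$

Lemma 1 gives $\mathbb E\|\bar g\|_{\Sigma^{-1}}^2=d/N$, and (11) follows.

**Case (c).** Here $h<1/C_3$. By Fact 1, we may add $\Sigma_i\succeq\Sigma/2\succeq\hat\Sigma/4$ for all $i$ to the good event. Then $f_i(\vartheta_i)\le f_i(\theta^*)$, Lemma 1 and (12) give $\|\vartheta_i-\theta^*\|_{\hat\Sigma}\le4\tau/\mu$. Hence $\|\vartheta_i-\theta^*\|\le r$.

All weights therefore equal $1$, and the test fails with probability at most $e^{-n\varepsilon/40}\le1/N$. If it passes, the error is at most $r(1+48M/n)\lesssim rM/n$, because $n<C_3M$. This gives (11). ∎

### B.4 Proof of Theorem 4

Write $\mathsf h^2(P,P')=1-\int\sqrt{dP\,dP'}$ for the squared Hellinger distance, which is subadditive over products. For labels with logits $a,a'$ it equals $1-\cos\big(\frac12\int_a^{a'}\sqrt{\sigma'}\big)$. The angle has absolute value at most $\pi/2$, so

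$$\frac1{12}\Big(\int_a^{a'}\!\sqrt{\sigma'}\Big)^2\le\mathsf h^2\le\frac18\Big(\int_a^{a'}\!\sqrt{\sigma'}\Big)^2.\tag{15}$$

Note also that (7) implies $n\ge R^2\Lambda^4$.

**Lemma 2 (The pilot).** With probability $1-O(1/N)$, condition (6) holds and $\theta^*\in\mathcal E$.

*Proof.* By (4) and (7), $(LB)^2\le L^2/\lambda\le N$. Hence $\log|\mathcal N|\lesssim d\Lambda$. Let $\theta^\circ$ be a net point nearest to $\theta^*$. Each record's log-likelihood is $2L$-Lipschitz, so $\mathcal L_g(\theta^\circ)/\mathcal L_g(\theta^*)\in[1/e,e]$.

For every $\theta'$, Markov's inequality gives

$$\mathbb P\big(\mathcal L_g(\theta')>30\mathcal L_g(\theta^\circ)\big)\le e/30<0.1.$$

Let $\mathsf D(\theta)$ be the squared Hellinger distance between the laws of one record under $\theta$ and $\theta^*$. Call $\theta$ far if $n_0m\mathsf D(\theta)\ge5$. For far $\theta$, Markov's inequality applied to $\sqrt{\mathcal L_g(\theta)/\mathcal L_g(\theta^*)}$ gives

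$$\mathbb P\big(\mathcal L_g(\theta^\circ)\le30\mathcal L_g(\theta)\big)\le\sqrt{30e}\,e^{-5}<0.1.$$

By Hoeffding's inequality, $Q(\theta^\circ)\le0.3K$ and $Q(\theta)\ge0.7K$ for all far net points, except with probability $2|\mathcal N|e^{-0.08K}$. On this event, a far point is selected with probability at most $|\mathcal N|e^{-0.2\varepsilon K}$. Both probabilities are $O(1/N)$ by (7).

Fix a pilot that is not far, and put $\Delta=\theta^*-\theta_0$. By (15), $\lambda\|\Delta\|^2\le60/(n_0m)$. Hence

$$(x^\top\Delta)^2\le240q^2/n_0\le240/(C_4\Lambda)\le1.$$

Using (15) again gives $\mathbb E[\sigma'(x^\top\theta_0)(x^\top\Delta)^2]\le12e\,\mathsf D(\theta_0)$. For a new user, $\sum_jw_{ij}(x_{ij}^\top\Delta)^2$ thus has mean at most $60e/C_4$ and independent summands at most $60/(C_4\Lambda)$. For large $C_4$, Bernstein's inequality bounds all these sums by $1$ with probability $1-O(1/N)$. So $\theta^*\in\mathcal E$.

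Next, $\bar H=\mathbb E[H\mid\theta_0]\succeq\lambda mI$ and $w_{ij}\|x_{ij}\|_{\bar H^{-1}}^2\le q^2$. Fact 1 gives $H\succeq\bar H/2$. Then $\operatorname{tr}A_i\le2t_i$, where $t_i=\sum_jw_{ij}\|x_{ij}\|_{\bar H^{-1}}^2$.

Each $t_i$ has mean $d$ and independent summands in $[0,q^2]$, so

$$\mathbb Et_i^3\le d^3+3d^2q^2+dq^4\le dR^4.$$

Bernstein's inequality gives $\max_it_i\le CR^2\Lambda$. Applied to the cubes of the $t_i$ truncated at this level, it also gives

$$\frac1n\sum_it_i^3\lesssim dR^4+R^6\Lambda^4/n\lesssim dR^4.$$

Each of these bounds fails with probability $O(1/N)$. ∎

From now on, condition on a pilot and features satisfying Lemma 2. For every $\theta\in\mathcal E$, the slope $\sigma'(x_{ij}^\top\theta)$ is within a factor $e$ of $w_{ij}$. Also $\mathcal E$ is convex and $\frac1n\sum_iA_i=I$. Write $\|X\|_{\rm exp}=\inf\{t>0:\mathbb Ee^{|X|/t}\le2\}$.

**Lemma 3 (The norm).** We have $\mathbb E\|G\|_\diamond\lesssim\sqrt d$. Moreover, if $\|v\|_\diamond\le1$, then under every $\theta\in\mathcal E$,

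$$\frac1n\sum_i\mathbb E_\theta\langle v,u_i\rangle^2\lesssim1,\qquad\frac1n\sum_i\mathbb E_\theta\langle v,u_i\rangle^6\lesssim\varrho^4,\qquad\|\langle v,u_i\rangle\|_{\rm exp}\lesssim\varrho\Lambda.$$

*Proof.* By (6), $\|z_{ij}\|\le3q$. Hence $\frac1n\sum_{i,j}w_{ij}\|z_{ij}\|^6\le81q^4d$. Also $\mathbb E\|G\|_{A_i}^6\le15(\operatorname{tr}A_i)^3$. By Jensen's inequality, the middle term of $\|G\|_\diamond$ has mean $\lesssim(dR^4/\varrho^4)^{1/6}=\sqrt d$.

By Gaussian concentration and (6), the maximum in the last term has mean $\lesssim R\Lambda=\varrho\Lambda\sqrt d$. This proves the first assertion.

For the second, Cauchy–Schwarz and the definition of $\mathcal E$ give

$$|\mathbb E_\theta\langle v,u_i\rangle|\le e\sum_jw_{ij}|\langle v,z_{ij}\rangle|\,|x_{ij}^\top(\theta-\theta_0)|\le e\|v\|_{A_i}.$$

The centered part of $\langle v,u_i\rangle$ is a sum of independent terms. The $j$th is bounded by $|\langle v,z_{ij}\rangle|$ and has $p$th absolute moment at most $e\,w_{ij}|\langle v,z_{ij}\rangle|^p$ for $p\ge2$. The three bounds now follow from additivity of variance, Rosenthal's inequality and Bernstein's inequality, respectively. ∎

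**Lemma 4 (The subspaces).** Suppose $\mathbb E\|G\|_\diamond\lesssim\sqrt d$, and let $J=\lfloor\log_2d\rfloor$. There are subspaces $\mathbb R^d=E_0\supseteq\dots\supseteq E_J$ of dimensions $d_k\le2d\,2^{-k}$ such that

$$\|u\|\lesssim\sum_{k=0}^J2^{k/2}|u|_k\qquad\text{for all }u\in\mathbb R^d.$$

*Proof.* For $1\le k\le J+1$, let $U_k$ be given by Fact 5 with $p=\lfloor d2^{-k}\rfloor$. Set $E_k=U_k+\dots+U_{J+1}$, so that $E_{J+1}=\{0\}$.

By Hahn–Banach there is $u^{(k)}$ with $u^{(k)}-u\perp E_k$ and $\|u^{(k)}\|_\diamond^*=|u|_k$. In particular $u^{(0)}=u$ and $u^{(J+1)}=0$. Since $u^{(k)}-u^{(k+1)}\perp U_{k+1}$,

$$\|u^{(k)}-u^{(k+1)}\|\lesssim2^{k/2}(|u|_k+|u|_{k+1})\le2\cdot2^{k/2}|u|_k.$$

Sum over $k$. ∎

**Lemma 5 (The clipped remainder).** Let $\Gamma\ge1$. For $v\in V_k$ and $\theta\in\mathcal E$,

$$|\Phi_k(v,\theta)-\Phi_k(v,\theta^*)|\lesssim\Gamma^{-2}2^{-2k/3}\|\theta-\theta^*\|_H.\tag{16}$$

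Moreover, $D_k=\sup_{v\in V_k}\big|\frac1n\sum_i\chi_k(\langle v,u_i\rangle)-\Phi_k(v,\theta^*)\big|$ satisfies

$$\sum_k2^{k/2}\,\mathbb ED_k\lesssim\sqrt{d/n}.\tag{17}$$

The implied constants do not depend on $\Gamma$.

*Proof.* Since $\chi_k(t)^2\le t^6/b_k^4$, Lemma 3 gives

$$\frac1n\sum_i\mathbb E_\theta\,\chi_k(\langle v,u_i\rangle)^2\lesssim\Gamma^{-4}2^{-4k/3}.\tag{18}$$

Let $\mathsf h_i$ be the Hellinger distance between the laws of user $i$'s labels under $\theta$ and $\theta^*$. By (15), $\frac1n\sum_i\mathsf h_i^2\lesssim\|\theta-\theta^*\|_H^2$. For any $f$, Cauchy–Schwarz gives

$$|\mathbb E_Pf-\mathbb E_{P'}f|\le2\,\mathsf h(P,P')\sqrt{\mathbb E_Pf^2+\mathbb E_{P'}f^2}.$$

Apply this to each user, average, and use Cauchy–Schwarz and (18). This proves (16).

For (17) we need a maximal inequality. Consider $p\ge2$ sequences $(X_i)_{i\le n}$, each with independent terms, such that $\|X_i\|_{\rm exp}\le U$ and $\frac1n\sum_i\mathbb EX_i^2\le\varsigma^2$. Splitting at $|X_i|=4U\Lambda$ shows that

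$$\mathbb E\big[X_i^2e^{|X_i|/(4U\Lambda)}\big]\le e\,\mathbb EX_i^2+CU^2/n.$$

So the centered sum has log moment generating function at most $Ct^2(n\varsigma^2+U^2)$ for $|t|\le1/(4U\Lambda)$. Optimizing over $t$ gives

$$\mathbb E\max\Big|\frac1n\sum_i(X_i-\mathbb EX_i)\Big|\lesssim\varsigma\sqrt{\frac{\log p}n}+\frac{U\Lambda\log p}n.\tag{19}$$

For each $l\ge k$, take a $2^{-l}$-net of $V_k$ in $\|\cdot\|_\diamond$ with at most $(3\cdot2^l)^{d_k}$ points. Write $\chi_k(\langle v,u_i\rangle)$ as its value at the nearest point of the first net, plus the increments between nearest points of successive nets.

For the first net, (18) and Lemma 3 allow $\varsigma\lesssim2^{-2k/3}$ and $U\lesssim\varrho\Lambda$ in (19). Since $\chi_k$ is $1$-Lipschitz, the increments at level $l$ allow $\varsigma\lesssim2^{-l}$ and $U\lesssim2^{-l}\varrho\Lambda$, with $\log p\lesssim d_k(l+1)$. Summing over $l$,

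$$\mathbb ED_k\lesssim(k+1)\Big(2^{-2k/3}\sqrt{\frac{d_k}n}+\frac{\varrho\Lambda^2d_k}n\Big).$$

Multiply by $2^{k/2}$ and sum over $k$. The result is $O(\sqrt{d/n}+R\sqrt d\,\Lambda^2/n)$. Since $n\ge R^2\Lambda^4$, this proves (17). ∎

**One round of refinement.** Put $e_t=\|\theta_t-\theta^*\|_H$. Since $\psi_k+\chi_k$ is the identity, Lemma 5 shows that in round $t$, for all $\omega\in E_k$,

$$\big|S_k(\omega)-|\omega-\bar u|_k\big|\le a_k:=D_k+C\Gamma^{-2}2^{-2k/3}e_{t-1}.$$

The function $|\cdot|_k$ is a norm on $E_k$ and depends only on the projection onto $E_k$. Condition on the data and the earlier rounds, and write $\beta=\beta_{t,k}$. Translation and scaling give

$$\mathbb E\,e^{\beta|\omega_k-\bar u|_k/2}\le e^{2\beta a_k}\,\frac{\int_{E_k}e^{-\beta|\omega|_k/2}\,d\omega}{\int_{E_k}e^{-\beta|\omega|_k}\,d\omega}=e^{2\beta a_k}2^{d_k}.$$

By Jensen's inequality, the conditional mean of $|\omega_k-\bar u|_k$ is at most $4a_k+2d_k/\beta_{t,k}$. Our parameters satisfy

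$$\frac{2^{k/2}d_k}{\beta_{t,k}}\lesssim2^{-k/12}\,2^{T-t}\,\frac{\Gamma R\sqrt d}{n\varepsilon}.$$

Lemma 4 and the choice of $\hat u$ give $\|\hat u-\bar u\|\lesssim\sum_k2^{k/2}|\omega_k-\bar u|_k$. Summing the geometric series and using (17),

$$\mathbb E\|\hat u-\bar u\|\lesssim\Gamma^{-2}\,\mathbb Ee_{t-1}+\sqrt{\frac dn}+2^{T-t}\,\frac{\Gamma R\sqrt d}{n\varepsilon}.\tag{20}$$

For $\theta\in\mathcal E$,

$$\big\langle\mathsf m(\theta)-\mathsf m(\theta^*),H^{1/2}(\theta-\theta^*)\big\rangle=\frac1n\sum_{i,j}\big(\sigma(x_{ij}^\top\theta)-\sigma(x_{ij}^\top\theta^*)\big)\,x_{ij}^\top(\theta-\theta^*)\ge\frac13\|\theta-\theta^*\|_H^2.$$

By the choice of $\theta_t$, this gives

$$e_t\le3\|\mathsf m(\theta_t)-\mathsf m(\theta^*)\|\le6\|\hat u-\mathsf m(\theta^*)\|.$$

Also $\mathbb E\|\bar u-\mathsf m(\theta^*)\|^2\le3d/n$. Taking $\Gamma$ to be a large absolute constant in (20), we obtain

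$$\mathbb Ee_t\le\frac14\,\mathbb Ee_{t-1}+C\sqrt{\frac dn}+C\,2^{T-t}\,\frac{R\sqrt d}{n\varepsilon}.$$

**Conclusion.** We have $e_0\le1$ because $\theta^*\in\mathcal E$. Unrolling the recursion gives $\mathbb Ee_T\lesssim\sqrt{d/n}+R\sqrt d/(n\varepsilon)$. Since $H\succeq\frac12\lambda mI$,

$$\mathbb E\|\theta_T-\theta^*\|\lesssim\frac1{\sqrt{\lambda m}}\Big(\sqrt{\frac dn}+\frac{d+q\sqrt d}{n\varepsilon}\Big)=\mathcal R.$$

By (4), the failure event of Lemma 2 adds only $O(\mathcal R)$. ∎
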